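\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Horizontal Distance in the Deep Linear Network]{Horizontal Distance and Relaxation Time in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Training moves a balanced, full rank deep linear network of width $d$ and depth $N$ only along horizontal curves. We determine what it costs to change the hidden layers along such curves. After a path of length $L$ from the identity, the weights are close to a polynomial in the layer index of degree $(1/\sqrt2+o(1))L$, uniformly in $d$ and $N$, and the constant is sharp. If $N\ge3$ and the end-to-end matrix must stay within a small distance $\delta$ of the identity, the worst case length needed to rotate the hidden layers is of order $N\sqrt d/\delta^2$ for $d\geq3$ and is $(N/\delta)^{N-1}e^{O(N)}$ for $d=2$. For Langevin dynamics with horizontal noise and learning rate $1/N$, reflected in a fixed smooth, relatively compact domain of invertible matrices, the relaxation time is of order $N^2$ for each $d\geq3$ and is $N^{2N}e^{O(N)}$ for $d=2$.
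\end{abstract}

\maketitle

\section{Introduction}
We write $\mathbb M_d$ for the real $d\times d$ matrices, $\mathfrak M_d^+$ for those of positive determinant, and $SO_d$ for the rotations. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The relative depth of layer $p$ is $s_p=p/N$.

\subsection{The Deep Linear Network}
A deep linear network (DLN) is a tuple $\mathbf W=(W_N,\dots,W_1)\in\mathbb M_d^N$, with end-to-end matrix $X=\phi(\mathbf W)=W_N\cdots W_1$. Whatever the loss $E(X)$ may be, its gradient flow has the form
\begin{equation}\label{eq:horizontal}
\dot W_p=(W_N\cdots W_{p+1})^T\,P\,(W_{p-1}\cdots W_1)^T,\qquad 1\le p\le N,
\end{equation}
for some $P\in\mathbb M_d$. Such motions preserve the balancedness equations $W_{p+1}^TW_{p+1}=W_pW_p^T$ \cite{ACH}. Let $\mathcal M^+$ be the component of the full rank balanced manifold that contains $\mathbf I=(I,\dots,I)$. By polar decomposition, its points are uniquely of the form
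\begin{equation}\label{eq:coordinates}
W_p=R_p\,e^{S/N}R_{p-1}^T,\qquad S=S^T,\quad R_0=I,\quad R_1,\dots,R_N\in SO_d.
\end{equation}
Here $X=R_Ne^S$. The \emph{hidden rotations} $R_1,\dots,R_{N-1}$ are invisible to the loss, and they identify $\mathcal M^+$ with $\mathfrak M_d^+\times SO_d^{N-1}$.

\subsection{Riemannian Geometry and Training Paths}
The map $\phi$ is a Riemannian submersion from $\mathcal M^+$, with the Frobenius metric, onto $(\mathfrak M_d^+,g^N)$ \cite{Bah,MY}. If $X=U\Sigma V^T$ and $\tilde Z=U^TZV$, then
\begin{equation}
g^N(Z,Z)=\sum_{i,j}\frac{\sigma_i^{2/N}-\sigma_j^{2/N}}{\sigma_i^2-\sigma_j^2}\tilde Z_{ij}^2,\qquad
g^\infty(Z,Z)=\sum_{i,j}\frac{\log\sigma_i^2-\log\sigma_j^2}{\sigma_i^2-\sigma_j^2}\tilde Z_{ij}^2,
\end{equation}
where $g^\infty=\lim Ng^N$ is the infinite depth metric of \cite{CMV}. Quotients are always extended by continuity. The mean value theorem gives
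\begin{equation}\label{eq:comparison}
\sigma_{\min}^{2/N}g^\infty\le Ng^N\le\sigma_{\max}^{2/N}g^\infty .
\end{equation}

The vectors \eqref{eq:horizontal} are tangent to $\mathcal M^+$, are orthogonal to $\ker D\phi$, and form a space of dimension $d^2$. They are therefore exactly the horizontal vectors. We call a piecewise $C^1$ horizontal curve in $\mathcal M^+$ a \emph{training path}. Each one is a gradient flow of the square loss $\frac12\|X-Y(t)\|_F^2$ with the moving target $Y=X+P$. The \emph{length} of a training path means the $g^\infty$-length of $X(t)$.

Chen \cite{Chen} studied geodesics of $g^N$ through their horizontal lifts, and asked what distances in this geometry imply about training. We answer the question for the hidden layers. Although $\mathcal M^+$ has dimension of order $Nd^2$, only $d^2$ directions are available at any instant, so the hidden rotations change only through holonomy. We find how much structure a path of given length can create, how long a path must be to create arbitrary structure, and how long noise takes to do the same. The last question matters for the entropy of \cite{MY,Menon}, which weights all hidden rotations equally.

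Three lines of earlier work are close. First, gradient flow keeps the weights of a residual network Lipschitz in the layer index \cite{SAP,MWSB}. Those results cover unbalanced and nonlinear networks, which we do not, but they give neither higher regularity nor a sharp rate. Continuum limits of the DLN appear in \cite{CMV,PU}. Second, conservation laws have been studied through Lie brackets of gradients \cite{MGP,NM}, and balancedness is now known to generate all local ones at regular points and arbitrary depth \cite{Lost}. That theory is qualitative, and it does not separate width two from width three. Third, gradient noise makes the hidden layer of a two-layer linear network diffuse by rotations \cite{PK}, and Langevin dynamics with noise projected off group orbits is analyzed in \cite{MSV} for initial laws that are already invariant. We know of no earlier determination of the horizontal diameter or the relaxation time as a function of depth.

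\section{Main Results}
The first theorem says that length, and not depth, limits the complexity of the trained weights.

\begin{theorem}[Regularity in Depth]\label{thm:regularity}
Let $\mathbf W$ be the endpoint of a training path that starts at $\mathbf I$ and has length at most $L$.
\begin{enumerate}
\item There is an entire matrix function $R(z)$, determined by the path $X(t)$ and independent of $N$, such that $R_p=R(s_p)$ and
\begin{equation}\label{eq:bernstein}
\|R'(s)\|_F\le\frac{L}{2\sqrt{s(1-s)}},\qquad 0<s<1.
\end{equation}
\item If $L\geq1$ and $0<\varepsilon\le1$, there is a matrix polynomial $A$ with
\begin{equation}\label{eq:degree}
\max_p\|N(W_p-I)-A(s_p)\|\le\varepsilon,\qquad \deg A\le\frac L{\sqrt2}+CL^{2/3}\log\frac{2L}\varepsilon,
\end{equation}
where $C$ is an absolute constant.
\end{enumerate}
For every $d\ge2$, the constants $1/2$ in \eqref{eq:bernstein} and $1/\sqrt2$ in \eqref{eq:degree} are the best that hold for all $N$.
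\end{theorem}

\begin{corollary}[Arbitrary Losses]\label{cor:loss}
Let $E\geq0$ be a $C^2$ loss, and let $\dot{\mathbf W}=-N^{-1}\nabla(E\circ\phi)$ with $\mathbf W(0)=\mathbf I$. For $0<\varepsilon\le1$, the approximation in \eqref{eq:degree} holds at time $t$ with $\deg A\le C(1+\sqrt{tE(I)})\log(2/\varepsilon)$, where $C$ is absolute.
\end{corollary}

Next we prescribe the hidden layers while holding the end-to-end matrix almost fixed. For a network in $\mathcal M^+$ with $X=I$, take the infimum of the lengths of the training paths that reach it from $\mathbf I$ and satisfy $\|X(t)-I\|\le\delta$ throughout. Let $D(d,N,\delta)$ be the supremum of this quantity over all such networks.

\begin{theorem}[Horizontal Diameter]\label{thm:diameter}
There are absolute constants $c,C,\delta_0>0$ such that for $N\geq3$ and $0<\delta\le\delta_0$,
\begin{align}
c\,\frac{N\sqrt d}{\delta^2}&\le D(d,N,\delta)\le C\,\frac{N\sqrt d}{\delta^2}&&\text{if }d\geq3,\\
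\left(\frac{cN}\delta\right)^{N-1}&\le D(d,N,\delta)\le\left(\frac{CN}\delta\right)^{N-1}&&\text{if }d=2.
\end{align}
\end{theorem}

\begin{remark}
By \eqref{eq:comparison}, such a path of length $L$ has Euclidean length of order $L/\sqrt N$ in $\mathbb M_d^N$. The fiber over $I$ has Euclidean diameter of order $\sqrt{Nd}$. Thus, for $d\geq3$ and fixed $\delta$, the horizontal constraint increases the diameter by only a bounded factor.
\end{remark}

Finally we replace the chosen path by noise. Let $\mathcal D$ be a connected open set with smooth boundary and compact closure in $\mathfrak M_d^+$. Let $\mu$ be a probability measure on $\mathcal D$ with a smooth density taking values in $[1/M,M]$, and let $\nu$ be the product of $\mu$ with Haar measure on $SO_d^{N-1}$. For $f$ smooth on $\overline{\mathcal D}\times SO_d^{N-1}$, let $|\nabla_Hf|$ be its largest derivative along a horizontal vector whose projection has unit length for $Ng^N$. Set
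\begin{equation}
\mathcal E(f)=\int|\nabla_Hf|^2\,d\nu,\qquad\tau_N=\sup_{f\text{ nonconstant}}\frac{\Var_\nu f}{\mathcal E(f)}.
\end{equation}
The form $\mathcal E$ describes the horizontal lift of the reflected Langevin diffusion on $(\mathcal D,Ng^N)$ with equilibrium $\mu$. The \emph{relaxation time} $\tau_N$ is its inverse spectral gap. The main example is $\mu\propto e^{-\beta E}\,\mathrm{vol}_{Ng^N}$ for a smooth loss $E$, where $M$ is independent of $N$ by \eqref{eq:comparison}. Up to a time change by $\beta$, this is training at learning rate $1/N$ with isotropic noise in the span of the gradients. The end-to-end matrix alone then relaxes in a time bounded independently of $N$.

\begin{theorem}[Relaxation Time]\label{thm:relaxation}
There are $c,C>0$, depending only on $d$, $\mathcal D$ and $M$, such that for all $N\geq2$,
\begin{align}
cN^2&\le\tau_N\le CN^2&&\text{if }d\geq3,\\
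(cN)^{2N}&\le\tau_N\le(CN)^{2N}&&\text{if }d=2.
\end{align}
\end{theorem}

\begin{remark}\label{rem:chen}
If $W_p=Q_p\Lambda Q_{p-1}^T$ with $Q_p$ orthogonal and $\Lambda$ diagonal, Equation \ref{eq:horizontal} reads
\begin{equation}\label{eq:svd_horizontal}
Q_p^T\dot W_pQ_{p-1}=\Lambda^{N-p}\tilde P\Lambda^{p-1},\qquad\tilde P=Q_N^TPQ_0.
\end{equation}
In \cite[Lemma 3.11]{Chen} the left side is taken to be independent of $p$. For $N\ge2$ this gives the horizontal space only when $\Lambda$ is scalar. We do not use that lemma or the geodesic formula derived from it.
\end{remark}

Our two tools are a formula for the horizontal lift that is the same at every depth (Lemma \ref{lem:lift}), and an analogy with ensemble control \cite{LK}. The layers respond to a common input like spins with different resonance frequencies. For $d\geq3$, noncommuting rotations can resolve a frequency gap $1/N$ in $O(N)$ steps. For $d=2$ the rotations commute, and one is left with an ill-conditioned interpolation problem.

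\section{Proofs}
The constants $c,C$ may change from line to line. They are absolute until Section \ref{sec:one_layer}.

\subsection{The Horizontal Lift}
Let $X(t)$ be a piecewise $C^1$ path in $\mathfrak M_d^+$, with $g^\infty$-speed $v$, and let $S=\frac12\log X^TX$. Define matrices $\Gamma(t)$ and $\Omega(z,t)$, for $z\in\mathbb C$, by
\begin{equation}\label{eq:omega}
X^{-1}\dot X=\int_0^1e^{-2rS}\Gamma e^{2rS}dr,\qquad
\Omega(z)=\frac12\int_0^z\left(e^{-rS}\Gamma e^{rS}-e^{rS}\Gamma^Te^{-rS}\right)dr.
\end{equation}
Then $\Omega$ is entire in $z$ and $\Omega^T=-\Omega$. At a given time we compute in an orthonormal eigenbasis of $S$, with eigenvalues $\xi_i$, and put $\xi_{ij}=\xi_i-\xi_j$. In this basis
\begin{equation}\label{eq:speed}
v^2=\sum_{i,j}\Gamma_{ij}^2\,m(-\xi_{ij}),\qquad m(x)=\int_0^1e^{2rx}dr=\frac{e^x\sinh x}x .
\end{equation}

\begin{lemma}[Depth Independence]\label{lem:lift}
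At every depth $N$, the training paths over $X(t)$ are given by $\dot R_p=R_p\Omega(s_p)$. Moreover $\frac d{dt}\|S\|_F\le v$, and for $k\geq1$,
\begin{equation}\label{eq:derivative_bound}
\|\partial_z^k\Omega\|_F^2\le v^2\max_{x\in\{\xi_{ij}\}}x^{2k-2}\,\frac{x\cosh((2\re z-1)x)}{\sinh x}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x=\xi_{ij}$. The $(i,j)$ entry of $X^T\dot X$ is $\Gamma_{ij}(e^{2\xi_i}-e^{2\xi_j})/2x$, and that of $\partial_te^{2S}$ is $\dot S_{ij}(e^{2\xi_i}-e^{2\xi_j})/x$. Differentiating $X^TX=e^{2S}$ thus gives $\dot S=\frac12(\Gamma+\Gamma^T)$. In particular $\Tr(S\dot S)=\sum\xi_i\Gamma_{ii}\le\|S\|_Fv$.

Suppose $\dot R_p=R_p\Omega(s_p)$, and put $F_p=R_pe^{s_pS}$. With $s=s_p$,
\begin{align*}
(F_p^{-1}\dot F_p)_{ij}&=e^{-sx}\,\frac{\Gamma_{ij}(1-e^{-sx})-\Gamma_{ji}(e^{sx}-1)}{2x}+\frac{1-e^{-sx}}x\dot S_{ij}=\Gamma_{ij}\frac{1-e^{-2sx}}{2x}.
\end{align*}
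So $F_p^{-1}\dot F_p=Y(s_p)$, where $Y(s)=\int_0^se^{-2rS}\Gamma e^{2rS}dr$. Since $Y(1)=X^{-1}\dot X$, the equality $F_N=X$ persists. Now $W_p=F_pF_{p-1}^{-1}$ and $F_p^TF_p=e^{2s_pS}$, so
\begin{equation*}
\dot W_p=F_p\big(Y(s_p)-Y(s_{p-1})\big)F_{p-1}^{-1}=F_p^{-T}\,e^{2S/N}Y(1/N)\,F_{p-1}^T.
\end{equation*}
This is Equation \ref{eq:horizontal} with $P=X^{-T}e^{2S/N}Y(1/N)$. A horizontal lift is determined by its initial point, so all lifts arise in this way.

Finally, $\partial_z^k\Omega_{ij}=\frac12x^{k-1}(\pm\Gamma_{ij}e^{-zx}-\Gamma_{ji}e^{zx})$. By Cauchy--Schwarz, with $a=\re z$,
\begin{equation*}
|\partial_z^k\Omega_{ij}|^2\le\frac{x^{2k-2}}4\left(\Gamma_{ij}^2m(-x)+\Gamma_{ji}^2m(x)\right)\left(\frac{e^{-2ax}}{m(-x)}+\frac{e^{2ax}}{m(x)}\right).
\end{equation*}
The last factor equals $2x\cosh((2a-1)x)/\sinh x$. Summing over $i,j$ and using \eqref{eq:speed} gives \eqref{eq:derivative_bound}.
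\end{proof}

If $\bar x=\max|\xi_{ij}|$, then \eqref{eq:derivative_bound} and $x\coth x\le1+|x|$ yield
\begin{equation}\label{eq:real_bound}
\|\partial_s^k\Omega\|_F\le\bar x^{\,k-1}\sqrt{1+\bar x}\;v,\qquad0\le s\le1.
\end{equation}

\subsection{Regularity in Depth}
The sharp constants come from the inequality
\begin{equation}\label{eq:elementary}
(1-w^2)\cosh(wx)\le\frac{\sinh x}x,\qquad|w|\le1.
\end{equation}
To verify it, compare Taylor coefficients in $x$. For $k\ge1$ we have $(1-w^2)w^{2k}\le\frac1{k+1}(\frac k{k+1})^k\le\frac1{2k+1}$, and the case $k=0$ is clear.

\begin{proof}[Proof of Theorem \ref{thm:regularity}]
Let the path be defined on $[0,T]$. Solve $\partial_tR(z,t)=R(z,t)\Omega(z,t)$ with $R(z,0)=I$, and set $R(z)=R(z,T)$. This function is entire, $R(z)R(z)^T=I$, and $R_p=R(s_p)$ by Lemma \ref{lem:lift}. Variation of constants gives
\begin{equation}\label{eq:duhamel}
R'(z)=\int_0^TR(z,t)\,\partial_z\Omega(z,t)\,R(z,t)^{-1}R(z,T)\,dt.
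\end{equation}
For real $z$ the outer factors are orthogonal. So \eqref{eq:bernstein} follows from \eqref{eq:derivative_bound} and from \eqref{eq:elementary} with $w=2s-1$.

For part (2), we may assume $N>1+L/\sqrt2$, since otherwise Lagrange interpolation suffices. Throughout the path $\|S\|_F\le L$, so $|\xi_{ij}|\le2L$. Put $\eta=L^{-2/3}$ and consider the filled ellipse
\begin{equation*}
\mathcal B=\left\{z=\tfrac12(1+\cos\zeta):\zeta=\vartheta+i\eta',\ \vartheta\in\mathbb R,\ 0\le\eta'\le\eta\right\}.
\end{equation*}
Write $b=\cosh^2\eta'$ and $w=\cos\vartheta/\cosh\eta'$. Then $|\sin\zeta|^2=b(1-w^2)$ and $2\re z-1=bw$. By \eqref{eq:derivative_bound} and \eqref{eq:elementary},
\begin{equation*}
\|\partial_{\eta'}\Omega\|_F^2=\frac{|\sin\zeta|^2}4\|\partial_z\Omega\|_F^2\le\frac{v^2}4\max_{|x|\le2L}\frac{\sinh bx}{\sinh x}\le\frac{v^2}4\,b\,e^{2(b-1)L}.
\end{equation*}
At $\eta'=0$ the matrix $\Omega$ is real. In general its Hermitian part is $i\im\Omega$, and $\|K\|\le\|K\|_F/\sqrt2$ for real skew symmetric $K$. Hence on $\mathcal B$ the Hermitian part of $\Omega$ has norm at most $\kappa v$, where
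\begin{equation*}
\kappa=\frac\eta{2\sqrt2}\cosh\eta\;e^{L\sinh^2\eta}\le\frac\eta{2\sqrt2}\left(1+CL^{-1/3}\right).
\end{equation*}
By Gronwall's inequality, $\|R(z,t)^{-1}R(z,t')\|\le\exp(\kappa\int_t^{t'}v)$ for $t\le t'$. Since $L\eta^2\le1$, Equation \ref{eq:derivative_bound} also gives $\|\partial_z\Omega\|\le C\sqrt L\,v$ on $\mathcal B$. With \eqref{eq:duhamel}, we obtain
\begin{equation*}
\|R\|\le e^{\kappa L},\qquad\|R'\|\le CL^{3/2}e^{\kappa L}\qquad\text{on }\mathcal B.
\end{equation*}

For $z\in\mathcal B$, the points $z_-=(1-\frac1N)z$ and $z_+=z_-+\frac1N$ lie in $\mathcal B$ by convexity. Put $R_\pm=R(z_\pm)$. The entire function
\begin{equation*}
\hat A(z)=N\big(R_+e^{S/N}R_-^T-I\big)=N(R_+-R_-)e^{S/N}R_-^T+R_-N(e^{S/N}-I)R_-^T
\end{equation*}
equals $N(W_p-I)$ when $z_+=s_p$. Since $\|S\|/N\le\sqrt2$, it is bounded on $\mathcal B$ by $CL^{3/2}e^{2\kappa L}$. By Bernstein's theorem \cite[Theorem 8.2]{Trefethen}, its Chebyshev series on $[0,1]$, truncated at degree $n$, has error at most $CL^{3/2}e^{2\kappa L-n\eta}/\eta$. This proves \eqref{eq:degree}.

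It remains to show sharpness. Let $K=\omega(e_2e_1^T-e_1e_2^T)$. The path $e^{tK}$, $0\le t\le1$, has length $\sqrt2\,\omega$ and $R(s)=e^{sK}$, so equality holds in \eqref{eq:bernstein} at $s=\frac12$. Continue along $e^Ke^{tS}$ with $S=\sqrt\omega\diag(1,-1,0,\dots,0)$. This leaves $R$ unchanged and brings the length to $L=\sqrt2(\omega+\sqrt\omega)$.

Suppose that degree $n$ suffices for this path at every $N$. Letting $N\to\infty$ in the $(1,1)$ entry, we get a polynomial $q$ of degree at most $n$ with $|q(s)-\cos2\omega s|\le\omega^{-1/2}$ on $[0,1]$. Take a difference quotient with step $\omega^{-5/4}$ at the zero of $\cos2\omega s$ nearest to $\frac12$. As $\omega\to\infty$, it shows that $|q'(s)|\geq(2-o(1))\omega$ at some $s=\frac12+o(1)$. Bernstein's inequality $|q'(s)|\le n\max|q|/\sqrt{s(1-s)}$ now forces $n\geq(1-o(1))L/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loss}]
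Put $\ell=\sqrt{tE(I)}$. Since $\dot E=-N\|\dot{\mathbf W}\|_F^2$, we have $\int_0^t\sqrt N\|\dot{\mathbf W}\|_F\le\ell$. In particular the flow exists for all time. If $N<2\ell$, use Lagrange interpolation. Otherwise let $\lambda$ be the common smallest singular value of the $W_p$. Then $|\dot\lambda|\le\min_p\|\dot W_p\|\le\|\dot{\mathbf W}\|_F/\sqrt N$, so $\lambda\geq1-\ell/N\geq\frac12$ up to time $t$. The flow is therefore a training path, of length at most $2\ell$ by \eqref{eq:comparison}, and Theorem \ref{thm:regularity} applies.
\end{proof}

\subsection{Elementary Moves}
Write $W_p=Q_pe^{\Xi/N}Q_{p-1}^T$, with $\Xi=\diag(\xi_1,\dots,\xi_d)$ and $Q_0,\dots,Q_N$ orthogonal. Then $R_p=Q_pQ_0^T$ and $X=Q_Ne^\Xi Q_0^T$. Let $J_{ij}=e_je_i^T-e_ie_j^T$. All of our training paths are built from two moves.
\begin{itemize}
\item A \emph{stretch} moves $\Xi$ along a segment and fixes every $Q_p$.
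\item A \emph{twist} of size $u$ in the ordered plane $(i,j)$ fixes $\Xi$ and moves each $Q_p$ along $Q_p\exp(tu\,e^{s_p\xi_{ij}}J_{ij})$, $0\le t\le1$.
\end{itemize}
A stretch satisfies \eqref{eq:svd_horizontal} with $\tilde P$ diagonal, and its speed is $\|\dot\Xi\|_F$. For a twist, with $\lambda_i=e^{\xi_i/N}$,
\begin{equation*}
Q_p^T\dot W_pQ_{p-1}=u\left(\frac{\lambda_i}{\lambda_j}\right)^{p-1}\frac{\lambda_i^2-\lambda_j^2}{\lambda_j}\,e_je_i^T,
\end{equation*}
which is also of the form \eqref{eq:svd_horizontal}. Its length is $|u|\sqrt{2x(e^{2x}-1)}$ with $x=\xi_{ij}$.

A \emph{signal} is a finite sum $\varphi(s)=\sum_kb_ke^{sx_k}$, with increasing real exponents $x_k$, such that $\varphi(0)=\varphi(1)=0$. Put $|\varphi|_1=\sum|b_k|$. The \emph{round} of $\varphi$ in the plane $(i,j)$ is the following sequence of moves: vary $\xi_i$ so that $\xi_{ij}$ visits each $x_k$ in turn, twist by $b_k$ there, and finally restore $\xi_i$. Its effect is
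\begin{equation}\label{eq:round}
Q_p\mapsto Q_p\exp(\varphi(s_p)J_{ij}).
\end{equation}
In particular $Q_0$, $Q_N$ and $X$ return to their initial values.

Call a skew symmetric matrix $K$ \emph{admissible} if its nonzero singular values are equal and at most $1$.

\begin{lemma}[Loops at the Identity]\label{lem:loops}
There is $c_0\in(0,1)$ with the following property. If $\delta\le\frac12$, $K$ is admissible, and $\varphi$ is a signal with exponents in $[0,c_0\delta]$, then there is a loop at $I$ in $\{\|X-I\|\le\delta\}$, of length at most $C\delta\sqrt d\,(1+|\varphi|_1)$, whose lift replaces each $R_p$ by $R_pe^{\varphi(s_p)K}$.
\end{lemma}

\begin{proof}
Splitting $\varphi$ into equal parts, we may assume $|\varphi|_1\le1$. After rescaling $\varphi$, we have $K=G(J_{12}+J_{34}+\dots+J_{2r-1,2r})G^T$ with $G$ orthogonal. Over $X=I$ we may take $\Xi=0$ and $Q_p=R_pG$. Perform the round of $\varphi$ in these $r$ planes simultaneously. Each plane contributes length at most $C\delta$, and the velocities are orthogonal, so the total is at most $C\delta\sqrt d$. At all times $\|\Xi\|\le c_0\delta$, and the angles through which $Q_N$ and $Q_0$ have turned differ by at most $\sum|b_k|(e^{x_k}-1)$. Hence $\|X-I\|\le2(e^{c_0\delta}-1)\le\delta$ for small $c_0$.
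\end{proof}

\begin{lemma}[Interpolating Signals]\label{lem:signals}
Let $x_0\in\mathbb R$, $0<x\le\frac12$, and $\theta_1,\dots,\theta_{N-1}\in[-\pi,\pi]$. There is a signal with exponents $x_0+kx$, $0\le k\le N$, such that $\varphi(s_p)=\theta_p$ and $|\varphi|_1\le\pi e^{|x_0|}(6e/x)^N$.
\end{lemma}

\begin{proof}
Put $\theta_0=\theta_N=0$ and $w_p=e^{s_px}\le2$. Take $\varphi(s)=e^{sx_0}q(e^{sx})$, where $q$ is the Lagrange polynomial with $q(w_p)=e^{-s_px_0}\theta_p$. Since $|w_p-w_r|\geq|p-r|x/N$, the absolute values of its coefficients sum to at most
\begin{equation*}
\pi e^{|x_0|}\sum_{p=0}^N\frac{3^N(N/x)^N}{p!\,(N-p)!}=\pi e^{|x_0|}\frac{(6N/x)^N}{N!}\le\pi e^{|x_0|}(6e/x)^N.\qedhere
\end{equation*}
\end{proof}

\subsection{Interpolation by Products of Rotations}
We use the normalized Fej\'er kernel
\begin{equation*}
\mathcal F_n(\theta)=\sum_{|k|<n}\frac{n-|k|}{n^2}e^{ik\theta}=\left(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\right)^2.
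\end{equation*}
It satisfies $0\le\mathcal F_n(\theta)\le\min(1,\pi^2/n^2\theta^2)$ for $|\theta|\le\pi$. Consequently, if the points $\theta_q\in[-1,1]$ are $\gamma$-separated with $0<\gamma\le1$, then
\begin{equation}\label{eq:fejer}
\sum_q\mathcal F_n(\theta-\theta_q)\le1+\frac{\pi^4}{n^2\gamma^2}\qquad\text{for all }\theta\in\mathbb R.
\end{equation}

The next proof borrows two devices from quantum algorithms: amplitude amplification \cite{BCCKS} and the product decomposition of unitary polynomials \cite{Haah}. It also uses two classical theorems. By the matrix Fej\'er--Riesz theorem \cite{Rosenblum}, a positive semidefinite $k\times k$ trigonometric polynomial of degree at most $n$ equals $b^*b$ for some $k\times k$ polynomial $b$ in $e^{i\theta}$ of degree at most $n$. By Got\^o's theorem \cite{Goto}, every element of $SO_k$ with $k\geq3$ is a commutator.

\begin{lemma}[Exact Interpolation]\label{lem:interpolation}
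Let $d\geq3$ and $0<\gamma\le1$. Let $\theta_0=0,\theta_1,\dots,\theta_m\in[-1,1]$ be $\gamma$-separated, and let $G_1,\dots,G_m\in SO_d$. There are admissible $K_1,\dots,K_r$, with $r\le C/\gamma$, such that
\begin{equation*}
e^{\theta_qK_1}\cdots e^{\theta_qK_r}=G_q,\qquad1\le q\le m.
\end{equation*}
The constant $C$ does not depend on $d$.
\end{lemma}

\begin{proof}
Call a family $(G_q)$ \emph{short} if it has such a representation with an absolute constant. Inverses of short families are short, and so are products of a bounded number of them.

\emph{Step 1: a unitary block.} Let $U_0=I,U_1,\dots,U_m$ be unitary $k\times k$ matrices, and let $n=\lceil18/\gamma\rceil$. By \eqref{eq:fejer}, the matrix $(\mathcal F_n(\theta_p-\theta_q))$ has unit diagonal and off-diagonal row sums at most $\frac13$. So there are matrices $A_q$ with $\|A_q\|\le\frac34$ such that $a_0(\theta)=\sum_qA_q\mathcal F_n(\theta-\theta_q)$ satisfies $a_0(\theta_q)=U_q/2$. By \eqref{eq:fejer} again, $\|a_0\|\le1$. The trigonometric polynomial
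\begin{equation*}
a=3a_0-4a_0a_0^*a_0
\end{equation*}
has degree at most $3n$ and satisfies $a(\theta_q)=U_q$. Also $\|a\|\le1$, because $|3\sigma-4\sigma^3|\le1$ on $[0,1]$.

Write $I-a^*a=b^*b$ and $z=e^{i\theta}$. Stacking $z^{3n}a$ over $b$ gives a $2k\times k$ polynomial $V(z)$ of degree at most $6n$, with $V^*V=I$ on the unit circle and $V(1)=\binom I0$. If a polynomial $V=\sum_{j=0}^lV_jz^j$ with $l\geq1$ satisfies $V^*V=I$, then $V_0^*V_l=0$. We can then choose an orthogonal projection $\Pi$ of rank $k$ with $\Pi V_l=V_l$ and $\Pi V_0=0$, and $e^{-i\theta\Pi}V=(I-\Pi+z^{-1}\Pi)V$ is a polynomial of degree at most $l-1$. Repeating this $6n$ times gives $V=e^{i\theta\Pi_1}\cdots e^{i\theta\Pi_{6n}}V(1)$. Hence
\begin{equation*}
G(\theta)=\prod_{j=1}^{6n}e^{i\theta(\Pi_j-\frac12I)}\in SU_{2k}
\end{equation*}
has upper left block $a(\theta)$. It follows that $G(\theta_q)=U_q\oplus U_q'$ for some unitary $U'_q$.

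\emph{Step 2: $d<100$.} Take $k=1$, so that $U_q'=\overline{U_q}$, and apply the covering $SU_2\to SO_3$. Each factor of $G(\theta)$ becomes a rotation by the angle $\theta$, and $G(\theta_q)$ becomes an arbitrary rotation about a fixed axis. So every family of rotations in a fixed coordinate plane is short. Givens elimination writes any family in $SO_d$ as a product of $\binom d2$ such families.

\emph{Step 3: $d\geq100$.} Let $\mathcal V\subset\mathbb R^d$ have dimension $k$ with $3\le k\le d/7$. Choose $\mathcal V',\mathcal V''$ of dimension $3k$, orthogonal to each other and to $\mathcal V$. Identify $\mathcal V\oplus\mathcal V'$ with $\mathbb C^{2k}$ so that $\mathcal V=\mathbb R^k\oplus0$. For any $U_q\in SO(\mathcal V)$, Step 1 gives a short family that acts as $U_q$ on $\mathcal V$, preserves $\mathcal V'$, and is the identity on the complement of both. The same can be done for any $\tilde U_q\in SO(\mathcal V)$ with $\mathcal V''$ in place of $\mathcal V'$. The commutator of the two families is $[U_q,\tilde U_q]$ on $\mathcal V$ and the identity on $\mathcal V^\perp$. By Got\^o's theorem, every family in $SO(\mathcal V)$ is short.

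Now split $\mathbb R^d$ into $20$ coordinate blocks $\mathcal V_i$ of nearly equal dimension, so that $3\le\dim(\mathcal V_i\oplus\mathcal V_j)\le d/7$. Block Givens elimination writes every element of $SO_d$ as a product, in a fixed order, of one element of each $SO(\mathcal V_i\oplus\mathcal V_j)$ with $i<j$. Thus every family is a product of $190$ short families.
\end{proof}

\subsection{The Horizontal Diameter}
We first record the obstruction in width two. There $R_p=e^{\theta_pJ_{12}}$ with $\theta_p\in\mathbb R/2\pi\mathbb Z$, and
\begin{equation*}
\Psi=\sum_{p=0}^N(-1)^{N-p}\binom Np\theta_p
\end{equation*}
is a smooth function from $\mathcal M^+$ to $\mathbb R/2\pi\mathbb Z$. Along a training path, $\dot\Psi J_{12}$ is the $N$-th difference of $\Omega(s)$ with step $1/N$. Equation \ref{eq:real_bound} therefore gives
\begin{equation}\label{eq:psi}
|\dot\Psi|\le N^{-N}\bar x^{\,N-1}\sqrt{1+\bar x}\;v.
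\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:diameter}]
\emph{Width two.} The upper bound follows from Lemma \ref{lem:loops} and from Lemma \ref{lem:signals} with $x_0=0$ and $x=c_0\delta/N$. For the lower bound, take the target with $\theta_1=\pi/N$ and all other angles zero. It has $\Psi=\pi$, and \eqref{eq:psi} applies with $\bar x\le C\delta$.

\emph{Lower bound for $d\geq3$.} Let $R(s,t)$ be as in the proof of Theorem \ref{thm:regularity}. For small $\delta_0$ we can write $R(1,t)=e^{K(t)}$, with $K$ skew symmetric, $\|K\|\le C\delta$ and $\|\dot K\|_F\le C\|\Omega(1)\|_F\le Cv$. Put $H(s,t)=R(s,t)e^{-sK(t)}$. Then
\begin{equation*}
\Theta(s):=H^{-1}\partial_tH=e^{sK}\Omega(s)e^{-sK}-\int_0^se^{rK}\dot Ke^{-rK}dr.
\end{equation*}
Since $H=I$ at $s=0$ and $s=1$, we have $\Theta(0)=\Theta(1)=0$. By \eqref{eq:real_bound}, every term of $\partial_s^3\Theta$ has Frobenius norm at most $C\delta^2v$. The function $r\mapsto\Theta(\frac12+r)-\Theta(\frac12-r)$ vanishes at $0$ and $\pm\frac12$. So the error formula for quadratic interpolation gives
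\begin{equation*}
\|\Theta(\tfrac12+r)-\Theta(\tfrac12-r)\|_F\le C|r|\delta^2v .
\end{equation*}
Since $N\geq3$, there are hidden layers $p>p'$ with $p+p'=N$ and $p-p'\le2$. The matrix $H(s_p,t)H(s_{p'},t)^T$ moves with Frobenius speed at most $C\delta^2v/N$. At the end of a loop of length $L$ we have $K=0$, and hence $\|R_pR_{p'}^T-I\|_F\le C\delta^2L/N$. For a suitable target the left side is at least $\sqrt d$.

\emph{Upper bound for $d\geq3$.} For $0<a<1$, regard $q_a(y)=y(1-y)(y-a)$, $0\le y\le1$, as a function on the circle $\mathbb T=\mathbb R/\mathbb Z$. We claim that for any $y,y'\in\mathbb T$, some $q_a$ is bi-Lipschitz on a neighborhood of $\{0,y,y'\}$. Indeed, both one-sided derivatives of $q_a$ at $0$ are negative. At any other point the derivative vanishes for at most one $a$. Two distinct points have equal values for at most one $a$, because $y\mapsto(y(1-y),y^2(1-y))$ is injective on $\mathbb T$. This proves the claim. By compactness of $\mathbb T^2$, there is a partition of $\mathbb T$ into arcs $\mathcal I_1,\dots,\mathcal I_m$ such that, for each pair $k,l$, some $q_a$ is bi-Lipschitz on $\{0\}\cup\mathcal I_k\cup\mathcal I_l$. The number $m$ and the Lipschitz constants are absolute.

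Put $x=c_0\delta/3$ and $y(s)=(e^{sx}-1)/(e^x-1)$. Then $\varphi_a=q_a\circ y$ is a signal with exponents $0,x,2x,3x$ and $|\varphi_a|_1\le C\delta^{-3}$. By Lemma \ref{lem:loops}, each factor $e^{\varphi_a(s_p)K}$ with $K$ admissible costs length at most $C\sqrt d/\delta^2$.

Divide the hidden layers into $m$ groups according to the arc that contains $y(s_p)$. For two given groups and the corresponding $a$, the values $\varphi_a(s_p)$ and $0$ are $c/N$-separated. By Lemma \ref{lem:interpolation}, a loop of length at most $CN\sqrt d/\delta^2$ realizes any prescribed rotations on these two groups, with no control over the others.

Concatenating loops multiplies their effects layer by layer, and reversing a loop inverts its effect. Fix a group $k$. Suppose that we can prescribe group $k$ while acting trivially on a set of layers $\mathcal J$, and can also do so for a set $\mathcal J'$. The commutator of two such loops acts trivially on $\mathcal J\cup\mathcal J'$, and by Got\^o's theorem it can act arbitrarily on group $k$. After fewer than $m$ such steps, we can prescribe group $k$ and fix all other layers. Doing this for each $k$ reaches any target, and the length has grown by a factor that depends only on $m$.
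\end{proof}

\subsection{Moving a Single Layer}\label{sec:one_layer}
The loops above exploit the symmetry of the point $X=I$, whereas $\mathcal E$ only sees averages over open sets. For Theorem \ref{thm:relaxation} we therefore need paths that work at all base points in an open set. In return, it will suffice to move one layer. We use the linear test for bilinear control systems, in the manner of \cite{BL}.

\begin{lemma}[Selective Excitation]\label{lem:excitation}
Let $\theta_q\in[-1,1]$, $q\in\mathcal J$, be $\gamma$-separated with $0<\gamma\le1$, and let $\psi_q,\psi_q'\in[1/B,B]$. There are $c,C$ depending only on $B$, and an integer $n\le C/\gamma$, with the following property. For each $y\in\mathbb C^{\mathcal J}$ with $\|y\|_2\le c$, there are real $u_k,u_k'$, depending continuously on $y$, such that $\sum(|u_k|+|u_k'|)\le C\|y\|_2$ and the rotations
\begin{equation}\label{eq:word}
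G_q=\prod_{|k|<n}e^{k\theta_qJ_{12}}\,e^{u_k\psi_qJ_{31}}\,e^{u_k'\psi_q'J_{32}}\,e^{-k\theta_qJ_{12}}\in SO_3
\end{equation}
satisfy $G_qe_3=(\re y_q,\im y_q,\sqrt{1-|y_q|^2})$. The factors are ordered by $k$.
\end{lemma}

\begin{proof}
Give $\mathbf u=(u,u')$ the norm $\|\mathbf u\|^2=n\sum(|u_k|^2+|u'_k|^2)$, and put $\beta_k=|u_k|+|u_k'|$. Then $\sum\beta_k\le2\|\mathbf u\|$. Let $\Phi(\mathbf u)\in\ell^2(\mathcal J;\mathbb C)$ record the first two coordinates of each $G_qe_3$. Then $\Phi(0)=0$, and the third coordinates are positive for small $\mathbf u$. By the contraction mapping proof of the inverse function theorem, it suffices to bound, in terms of $B$, a right inverse of $D\Phi(0)$ and the second derivative of $\Phi$ on $\{\|\mathbf u\|\le\frac12\}$.

\emph{The linearization.} We have $(D\Phi(0)\mathbf u)_q=\sum_k(\psi_qu_k+i\psi_q'u_k')e^{ik\theta_q}$. For $h\in\mathbb C^{\mathcal J}$, put $A_k=\sum_qh_q\psi_qe^{ik\theta_q}$, and define $A_k'$ in the same way with $\psi'$. The functional $\mathbf u\mapsto\re\sum_qh_q(D\Phi(0)\mathbf u)_q$ has squared norm $\frac1n\sum_k[(\re A_k)^2+(\im A_k')^2]$.

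Write $(\psi_q,\psi_q')=r_q(\cos\alpha_q,\sin\alpha_q)$, so that $|\cos(\alpha_p+\alpha_q)|\le\chi$ for some $\chi=\chi(B)<1$. Replacing the weight $1/n$ by $(n-|k|)/n^2$, we bound the squared norm from below by
\begin{align*}
&\frac12\sum_{p,q}h_p\bar h_qr_pr_q\cos(\alpha_p-\alpha_q)\mathcal F_n(\theta_p-\theta_q)\\
&\qquad+\frac12\re\sum_{p,q}h_ph_qr_pr_q\cos(\alpha_p+\alpha_q)\mathcal F_n(\theta_p+\theta_q).
\end{align*}
Let $\epsilon=\pi^4/(n\gamma)^2$. By \eqref{eq:fejer} and Schur's test, this is at least
\begin{equation*}
\tfrac12\big(1-\epsilon-(1+\epsilon)\chi\big)\sum_qr_q^2|h_q|^2.
\end{equation*}
For $n=\lceil C/\gamma\rceil$ with $C$ large, it exceeds $c\|h\|_2^2$. By duality, $D\Phi(0)$ has a right inverse of norm at most $C$.

\emph{The second derivative.} By Cauchy's estimates, it is enough to show that $\sum_q\|G_q-I\|_F^2\le C$ for all complex $\mathbf u$ with $\|\mathbf u\|\le1$. Let $G(\theta,\psi,\psi')$ be the product \eqref{eq:word} with free parameters, where $\psi,\psi'$ are complex of modulus at most $2B$. Since the powers of $e^{\theta J_{12}}$ telescope, $G$ is a trigonometric polynomial in $\theta$ of degree at most $4n$.

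The $k$-th factor of $G$ is $I$, plus terms of size $C\beta_k$ with frequencies $\pm k$, plus at most five terms of size $C\beta_k^2$. Let $\mathfrak m$ be the sequence that records, at each frequency, the total size of these terms over all $k$. Then
\begin{equation*}
\|\mathfrak m\|_1\le C,\qquad\|\mathfrak m\|_2\le C(\|\beta\|_2+\|\beta\|_2^2)\le Cn^{-1/2}.
\end{equation*}
The norms of the Fourier coefficients of $G-I$ are dominated by $\sum_{j\geq1}\mathfrak m^{*j}/j!$. Young's inequality now gives $\|G-I\|_{L^2(d\theta)}\le Cn^{-1/2}$.

Expand $G-I=\sum_{a,b}\psi^a\psi'^bT_{ab}(\theta)$. By Cauchy's formula, $\|T_{ab}\|_{L^2}\le Cn^{-1/2}(2B)^{-a-b}$. The large sieve inequality \cite{Montgomery} states that a trigonometric polynomial $T$ of degree at most $4n$ satisfies $\sum_q|T(\theta_q)|^2\le C(n+1/\gamma)\|T\|_{L^2}^2$. Hence the sequence $(\psi_q^a\psi_q'^bT_{ab}(\theta_q))_q$ has $\ell^2$ norm at most $C2^{-a-b}$. Summing over $a$ and $b$ finishes the proof.
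\end{proof}

From now on constants may depend on $d$, $\mathcal D$ and $M$. Fix $U_*e^{\Xi_*}V_*^T\in\mathcal D$ with distinct singular values and $U_*,V_*\in SO_d$. Fix $\rho\le\frac12$ so small that $(U,\Xi,V)\mapsto Ue^\Xi V^T$ maps a neighborhood of
\begin{equation}\label{eq:chart}
\{\|U-U_*\|\le2\rho,\ \|\Xi-\Xi_*\|\le2\rho,\ \|V-V_*\|\le2\rho\}
\end{equation}
diffeomorphically onto an open subset of $\mathcal D$. Put $\ell_N=CN$ if $d\geq3$ and $\ell_N=(CN)^N$ if $d=2$, with $C$ large.

\begin{lemma}[Moving a Single Layer]\label{lem:single}
There are $\rho'\in(0,\rho]$, independent of $N$, and a finite set $\mathcal T\subset[-\rho,\rho]$, of size at most $C$ if $d\geq3$ and $N+1$ if $d=2$, with the following property. For $\|\Xi-\Xi_*\|<\rho'$, $1\le p\le N-1$ and $g\in SO_d$, there is a sequence of at most $\ell_N$ moves, chosen independently of $Q_0,\dots,Q_N$, such that:
\begin{enumerate}
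\item it replaces $Q_p$ by $Q_pg$ and restores $\Xi$ and every other $Q_q$;
\item $Q_0$ and $Q_N$ stay within $\rho$ of their initial values;
\item each stretch lies in one of the segments $\{\Xi+\eta e_ie_i^T:|\eta|\le\rho\}$, and each twist has size at most $1$ and takes place at a point $\Xi+\eta e_ie_i^T$ with $\eta\in\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=2$, apply Lemma \ref{lem:signals} with $x_0=\xi_{12}$ and $x=\rho/N$, and divide the resulting signal into $\lceil C|\varphi|_1/\rho\rceil$ equal rounds.

Let $d\geq3$. Assume $s_p\le\frac12$; in the other case, reflect the conditions below by $s\mapsto1-s$. Fix a coordinate plane and a third coordinate, and label them $(1,2)$ and $3$.

\emph{Two signals.} The span of the functions $e^{s(\xi_{*,12}+\eta)}$ with $|\eta|\le\rho$ is dense in $C^1[0,1]$, because its closure contains every $s^ke^{s\xi_{*,12}}$. So the signals in this span are dense among the $C^1$ functions that vanish at $0$ and $1$. Choose two of them such that, for some $c>0$,
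\begin{equation}\label{eq:two_signals}
\varphi_1'\geq c\text{ on }[0,\tfrac34],\qquad\varphi_2(s)\geq cs\text{ on }[0,\tfrac12],\qquad\varphi_2'\geq c\text{ on }[\tfrac34,1].
\end{equation}
At the base point $\Xi$ we use the signals $e^{s(\xi_{12}-\xi_{*,12})}\varphi_j(s)$, still denoted $\varphi_j$. Their coefficients and offsets $\eta$ do not depend on $\Xi$, and they satisfy \eqref{eq:two_signals} with a smaller $c$ if $\rho'$ is small. Scale them so that $|\varphi_j|_1\le1$, $\max|\varphi_j|\le1$, and a round moves $Q_0,Q_N$ by less than $\rho/2$. Let $\mathcal T$ consist of $0$ and the offsets of these signals, for all planes and both cases.

By \eqref{eq:two_signals}, the numbers $\varphi_j(s_q)$, $q\in\mathcal J_j$, are $c/N$-separated, where
\begin{equation*}
\mathcal J_1=\{q:s_q\le\tfrac34\},\qquad\mathcal J_2=\{p\}\cup\{q:s_q\geq\tfrac34\}.
\end{equation*}
These two sets cover $\{0,\dots,N\}$.

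\emph{Isolating layer $p$.} For $j=1,2$ and small $\epsilon\geq0$, apply Lemma \ref{lem:excitation} on $\mathcal J_j$ with
\begin{equation*}
\theta_q=\varphi_j(s_q),\qquad\psi_q=e^{s_q\xi_{31}},\qquad\psi_q'=e^{s_q\xi_{32}}.
\end{equation*}
Take $y_q=0$ for $q\neq p$, and take $y_p=\epsilon$ if $j=1$ and $y_p=i\epsilon$ if $j=2$. Formula \eqref{eq:word} then defines $G^j_q$ for all $0\le q\le N$. After telescoping, $G^j$ is realized by $O(N)$ rounds of $\pm\varphi_j$ and $O(N)$ twists at $\Xi$ of total size $O(\epsilon)$.

Let $T_q=\exp(\epsilon e^{s_q\xi_{12}}J_{12})$, which is a single twist, and let $H^j=G^jT(G^j)^{-1}T^{-1}$. For $q\in\mathcal J_j\setminus\{p\}$, both $G_q^j$ and $T_q$ are rotations about $e_3$, so $H^j_q=I$. At layer $p$, the conjugate $G_p^jT_p(G_p^j)^{-1}$ is the rotation by the angle $\epsilon b$, where $b=e^{s_p\xi_{12}}$, about the axis $e_3+\epsilon e_j+O(\epsilon^2)$. Identifying $\mathfrak{so}_3$ with $\mathbb R^3$, we get $\log H_p^j=\epsilon^2b\,e_j+O(\epsilon^3)$. The commutator $Z=[H^1,H^2]$ therefore satisfies
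\begin{equation*}
Z_q=I\quad(q\neq p),\qquad\log Z_p=\epsilon^4b^2J_{12}+O(\epsilon^5).
\end{equation*}
It depends continuously on $\epsilon$, and the error is uniform in $N$, $p$ and $\Xi$. For small $\epsilon$, property (2) holds while $Z$ is performed, since each round restores $Q_0$ and $Q_N$.

\emph{Reaching $g$.} Put $t=\epsilon^4b^2$, and use $Z^{-1}$ for negative $t$. For every plane $(i,j)$ this gives a continuous family of sequences of $O(N)$ moves that act only on layer $p$, by $\exp(tJ_{ij}+O(|t|^{5/4}))$. Compose one for each plane, with parameters $\mathbf t=(t_{ij})_{i<j}$. The logarithm of the result is $\sum t_{ij}J_{ij}+O(|\mathbf t|^{5/4})$. By Brouwer's fixed point theorem, these products cover a ball of fixed radius about $I$ in $SO_d$. Every $g$ is a bounded power of an element of that ball.
\end{proof}

\subsection{The Relaxation Time}
The upper bounds turn Lemma \ref{lem:single} into a Poincar\'e inequality by the method of canonical paths \cite{DSC}.

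\begin{proof}[Proof of Theorem \ref{thm:relaxation}]
By \eqref{eq:comparison}, the metrics $Ng^N$ and $g^\infty$ and the Euclidean metric are comparable on $\mathcal D$, uniformly in $N$.

\emph{Lower bounds.} Let $f$ range over the $Nd^2$ entries of $W_1,\dots,W_N$. Every $W_p$ contains a hidden rotation as a factor, so these functions have mean zero, and their variances sum to at least $cN$. The horizontal space has dimension $d^2$ and carries $N$ times the Frobenius metric. Hence $\sum_f|\nabla_Hf|^2=d^2/N$ at every point, and $\tau_N\geq cN^2$. If $d=2$, take $f=\cos\Psi$. It has variance $\frac12$, and $|\nabla_Hf|\le(C/N)^N$ by \eqref{eq:psi}. So $\tau_N\geq(cN)^{2N}$.

\emph{A local inequality.} Over the chart \eqref{eq:chart} we use the coordinates $\Xi$ and $Q=(Q_0,\dots,Q_N)\in SO_d^{N+1}$. In them, $\nu$ is comparable to the product of Lebesgue and Haar measure, uniformly in $N$. Let
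\begin{equation*}
\mathcal Q_r=\{Q:\|Q_N-U_*\|<r,\ \|Q_0-V_*\|<r\},\qquad a(\Xi)=\big\||\nabla_Hf|(\Xi,\cdot)\big\|_{L^2(\mathcal Q_{2\rho})}.
\end{equation*}
Let $\mathcal U\subset\mathcal D$ be the open set given by $\|\Xi-\Xi_*\|<\rho'$ and $Q\in\mathcal Q_\rho$. Let $Q^g$ denote $Q$ with $Q_p$ replaced by $Q_pg$.

At each instant of the moves in Lemma \ref{lem:single}, the current $Q$ is a right translate of the initial one. This translation preserves Haar measure and maps $\mathcal Q_\rho$ into $\mathcal Q_{2\rho}$. Each twist has bounded length. By Minkowski's inequality,
\begin{multline*}
\|f(\Xi,Q^g)-f(\Xi,Q)\|_{L^2(\mathcal Q_\rho)}\\
\le C\ell_N\sum_{i=1}^d\Big(\sum_{\eta\in\mathcal T}a(\Xi+\eta e_ie_i^T)+\int_{-\rho}^\rho a(\Xi+\eta e_ie_i^T)\,d\eta\Big).
\end{multline*}
The right side does not depend on $g$. Average over $g$, square, and integrate over $\Xi$. If $\mathsf E_p$ denotes averaging over $R_p$, we obtain
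\begin{equation}\label{eq:local}
\int_{X\in\mathcal U}|f-\mathsf E_pf|^2\,d\nu\le C|\mathcal T|^2\ell_N^2\,\mathcal E(f).
\end{equation}

\emph{From one layer to all layers.} By Lemma \ref{lem:lift}, the left translations $R_p\mapsto GR_p$ preserve $\mathcal E$ as well as $\nu$. The $\mathsf E_p$ are therefore commuting projections, orthogonal for both $L^2(\nu)$ and $\mathcal E$. Thus
\begin{equation*}
f=\sum_{p=0}^{N-1}f_p,\qquad f_0=\mathsf E_1\cdots\mathsf E_{N-1}f,\qquad f_p=\mathsf E_1\cdots\mathsf E_{p-1}(1-\mathsf E_p)f\quad(p\geq1),
\end{equation*}
is an orthogonal decomposition for both forms. The function $f_0$ depends only on $X$, so $\Var_\nu f_0\le C\mathcal E(f_0)$ by the Poincar\'e inequality on $\mathcal D$.

For $p\geq1$, let $u(X)$ be the $L^2$ norm of $f_p$ on the fiber over $X$. Horizontal transport preserves Haar measure, so $u$ is Lipschitz and $\int|\nabla u|^2d\mu\le C\mathcal E(f_p)$. We apply the Poincar\'e inequality on $\mathcal D$ to $u$, and then \eqref{eq:local} to $f_p$, for which $\mathsf E_pf_p=0$. This gives
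\begin{equation*}
\int f_p^2\,d\nu=\int u^2\,d\mu\le C\int|\nabla u|^2\,d\mu+C\int_{\mathcal U}u^2\,d\mu\le C|\mathcal T|^2\ell_N^2\,\mathcal E(f_p).
\end{equation*}
Summing over $p$ yields $\tau_N\le C|\mathcal T|^2\ell_N^2$, which is the claimed bound in both cases.
\end{proof}

\section{Open Problems}
Three questions remain. (1) Theorem \ref{thm:relaxation} concerns isotropic horizontal noise away from the singular matrices. Does the $N^2$ law hold for the covariance of minibatch noise, or when the rank may drop, and how does its constant depend on $d$? (2) Theorem \ref{thm:diameter} allows a moving target. Which hidden rotations can be reached with a single fixed convex loss? (3) Lemma \ref{lem:lift} relies on exact balancedness. Does a degree bound linear in the length survive for the unbalanced and nonlinear residual networks of \cite{SAP,MWSB}?

\end{document}
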